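# Publicly Tracing Colluding Users from One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fingerprinting codes trace content assembled by colluding users back to one of them. They underlie the multi-user watermarks of Cohen, Hoover and Schoenbach. To our knowledge, every known binary code whose length is subexponential in the number $c$ of colluders needs a secret tracing key.

We show that the key can be published. From a one-way function on $\kappa$-bit inputs, we build a binary code for $n$ users that is secure against efficient colluders who know the entire tracing key. It tolerates any constant fraction of erasures below one and has length $\kappa^{O(1+\log c/\log\log\kappa)}\log n$. For polynomially many users, this is polynomial in the security parameter $\lambda$ when $c\le\mathrm{polylog}\,\lambda$. If the function is subexponentially hard, the length is $\mathrm{polylog}(\lambda)\cdot c^{o(\log\log\lambda)}$. This is polynomial up to $c=\lambda^{O(1/\log\log\lambda)}$ and at most slightly superpolynomial beyond. One-way functions are necessary.

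We give two applications. The first turns a publicly detectable zero-bit watermark, if it is undetectable, unforgeable and adaptively robust, into a publicly traceable multi-user watermark. The result is distortion-free for a single response. It survives colluders who splice their outputs token by token, provided they keep enough blocks and a constant fraction of those they request. The second is publicly traceable traitor tracing from subexponentially secure public-key encryption, for decoders with constant success probability. Its ciphertexts consist of two encryptions and an index, and its key size is polynomial in $\lambda$, $n$ and the code length.

## 1 Introduction

A watermark lets the operator of a language model recognize the model's output. Cohen, Hoover and Schoenbach [CHS24] asked for more: the mark should identify the account that requested the text, even when several users pool their outputs. They give each user a codeword of a *fingerprinting code* [BS98] and embed it with one zero-bit watermarking key for each position and bit.

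**Public tracing.** Only the holder of a secret can trace in their scheme. A court or a messaging platform must hand the text to that party and trust the answer. Similar concerns motivated publicly *detectable* watermarks [FGJ+23]. We want publicly *traceable* ones, which stay secure when the colluders can read and run the tracer.

**Splicing.** If colluders copy long passages intact, it suffices to embed a signed user ID. But adaptive users can send one prefix to all their accounts and choose among the next tokens they receive. If the accounts answer independently, a few of them are enough to produce unmarked text (Claim 5.2). The accounts must therefore often agree, and the tracer can rely only on the places where they do. This is the *marking assumption* of Boneh and Shaw. We are led to a basic question about their model:

> *Does a short fingerprinting code need a secret tracing key?*

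There are good reasons to expect so. Two unbounded colluders defeat any public tracer (Proposition 3.2). Efficient colluders also win if the codewords are drawn independently from a distribution that they know. They output the likelier bit in each of the $L$ positions. This word says nothing about who they are, and it obeys the marking assumption except with probability $L2^{-c}$. For this reason Tardos's code [Tar08] must hide its biases, which its tracer uses.

**From a pirate word to a shorter pirate word.** Our tracer does not begin by looking for an individual. It recovers secret keys that large groups of users share, and checks them against published images under a one-way function. Every feasible word leaks many such keys.

The main idea is that *the pattern of leaked keys is itself a pirate word*. It belongs to a shorter code on a smaller group of users. Efficient colluders cannot cause a key to leak unless one of them holds it, so the new word again obeys the marking assumption. An expander graph keeps erasures from accumulating. The tracer repeats this step until one user remains.

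### 1.1 Our contributions

1. **Publicly traceable fingerprinting codes** (Theorem 4.4, Corollary 4.5). Our codes have length $\kappa^{O(1+\log c/\log\log\kappa)}\log n$ and tolerate any constant erasure rate $\delta<1$. For $n\le\mathrm{poly}(\lambda)$, any one-way function gives polynomial length against $\mathrm{polylog}\,\lambda$ efficient colluders. A subexponentially hard one gives polynomial length against $\lambda^{O(1/\log\log\lambda)}$ colluders, and length $\lambda^{o(\log\log\lambda)}$ against any number.

2. **Publicly traceable watermarks that survive splicing** (Theorem 5.4). The construction is black-box in an undetectable, unforgeable, adaptively robust zero-bit scheme with public detection. It traces text that approximates at least $L+\lambda$ blocks and a constant fraction of the blocks requested. The marked model is deterministic, so we prove distortion-freeness for one response, not undetectability.

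3. **Publicly traceable traitor tracing with short ciphertexts** (Corollary 6.1). Assuming subexponentially secure public-key encryption, a ciphertext is two encryptions and an index, however many users collude. Tracing works for decoders that succeed with a fixed constant probability. Key size and tracing time are $\mathrm{poly}(\lambda,n,L)$.

These are feasibility results with very large constants. We do not obtain polynomial length for all polynomial $c$. As usual, the party that generates the codewords is trusted not to frame anyone.

### 1.2 Related work

Boneh and Shaw [BS98] introduced fingerprinting codes and showed that no fixed public binary code resists two colluders. With a secret key, the optimal length is quadratic in $c$ [Tar08], and erasures cost little more [BKM10]. Barg, Blakley and Kabatiansky [BBK03] use list decoding to trace quickly, at a rate exponentially small in $c$. Public codes do exist over large alphabets if colluders must pick one of their own symbols in each position [CFN94]. We use such a code as an outer layer, but splicing colluders do not obey that restriction.

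Chabanne, Phan and Pointcheval [CPP05] introduced public traceability for traitor tracing. It has been achieved with ciphertexts that grow with $c$ [PST06], with ciphertexts of size $O(\sqrt n)$ from pairings [BW06], and with short ciphertexts from obfuscation or compact functional encryption [BZ14, NWZ16]. The short-ciphertext schemes from generic encryption [BN08, BP08] and from lattices [GKW18] trace with a secret key.

For language models, public detection and unforgeability are studied in [FGJ+23, LSS26]. Christ, Gunn and Zamir [CGZ24] showed that token-by-token querying removes undetectable watermarks. Colluding accounts can also redirect existing multi-bit marks to innocent users [BSS26].

Several of our ingredients are familiar. List decoding followed by a cryptographic check goes back to [GL89, MPSW05]. Amplification by expanders follows [ABN+92]. Giving each symbol its own key, so that only symbols held by colluders can appear, is the mechanism in [CHS24]. Our contribution is to make that mechanism reproduce the marking assumption, so that it can be iterated.

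### 1.3 Outline

Section 2 collects notation and tools. Section 3 defines public traceability, and Section 4 constructs the codes. Sections 5 and 6 give the applications. Appendix A instantiates the zero-bit watermark that Section 5 needs.

## 2 Preliminaries

### 2.1 Notation

Logarithms are base 2, and efficient adversaries are polynomial-size circuits. Fix a polynomial-time function $f$. Let $\mathrm{Inv}_f(\kappa,S)$ be the largest probability with which a circuit of size $S$ finds a preimage of $f(s)$ for uniform $s\in\{0,1\}^\kappa$.

The function is *one-way* if this is negligible for every polynomial $S$. It is *subexponentially one-way* if $\mathrm{Inv}_f(\kappa,2^{\kappa^\zeta})\le 2^{-\kappa^\zeta}$ for some $0<\zeta\le1$ and all large $\kappa$.

### 2.2 Fingerprinting codes

We use the syntax of [CHS24]. The algorithm $\mathsf{FP.Gen}$ outputs codewords $X_1,\dots,X_n\in\{0,1\}^L$ and a tracing key $\mathsf{tk}$. On input $y\in\{0,1,\bot\}^L$, the deterministic algorithm $\mathsf{FP.Trace}(y,\mathsf{tk})$ outputs a set of users.

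For a coalition $C\subseteq[n]$, we write $y\in F_\delta(X_C)$, and call $y$ *feasible*, if at most $\delta L$ entries of $y$ are $\bot$ and every other entry $y[j]$ equals $X_u[j]$ for some $u\in C$. A code is *$\eta$-sparse* if all but $\eta L$ positions are zero in every codeword.

### 2.3 List decoding, expanders and tails

**Fact 2.1** ([GS00]). For all $K\in\mathbb N$ and $\beta>0$ there is a binary linear code of dimension $K$ and length $\mathrm{poly}(K/\beta)$ with the following property. In time $\mathrm{poly}(K/\beta)$ one can encode, and one can list all messages whose codewords lie within relative distance $1/2-\beta$ of a given word.

**Fact 2.2.** For $0<\alpha<1/2$ there is $D=\mathrm{poly}(1/\alpha)$ such that, for every $M\ge1$, one can build in time $\mathrm{poly}(M,D)$ a multigraph on $[M]$ with $DM$ directed edges and the following property. Every set of at most $\alpha M$ vertices contains both ends of at most a $2\alpha^2$ fraction of the edges.

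This is the mixing lemma applied to an explicit $D$-regular expander whose nontrivial normalized eigenvalues have magnitude at most $\alpha$ [AB09, Chapter 21].

**Fact 2.3** ([MU05, Theorem 4.4]). If $Y$ is a sum of independent Bernoulli variables and $\theta\ge6\,\mathbb E[Y]$, then $\Pr[Y\ge\theta]\le2^{-\theta}$.

## 3 Public traceability

**Definition 3.1** (Publicly traceable codes). A code is *publicly traceable* against $c$ colluders and erasure rate $\delta$ if, for every efficient $\mathcal A$, the following event FAIL has negligible probability:

- $\mathsf{FP.Trace}(y,\mathsf{tk})\not\subseteq C$, OR
- $y\in F_\delta(X_C)$ and $\mathsf{FP.Trace}(y,\mathsf{tk})=\emptyset$.

In the experiment, $\mathcal A$ receives $\mathsf{tk}$, adaptively requests the codewords of a set $C$ of at most $c$ users, and outputs $y$.

The first clause protects innocent users even from infeasible words. Since $\mathcal A$ can run the tracer, the definition also covers colluders who observe earlier accusations.

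**Proposition 3.2** (One-way functions are necessary). Let $c\ge2$ and $n\ge3$. Against any code, an unbounded adversary causes FAIL with probability at least $1/3$. If a publicly traceable code with polynomial-time algorithms exists, then one-way functions exist.

*Proof.* We adapt the majority attack of [BS98]. The adversary picks a uniform $i\in\{1,2,3\}$ and corrupts the other two of these users. It samples coins for $\mathsf{FP.Gen}$ uniformly among those consistent with $\mathsf{tk}$ and its two codewords. It outputs the bitwise majority $y$ of the first three codewords under these coins.

The word $y$ is feasible. Whatever $i$ is, $(\mathsf{tk},y)$ is distributed as $(\mathsf{tk},\mathrm{maj}(X_1,X_2,X_3))$. The accused set is therefore independent of $i$. It is a nonempty subset of $\{1,2,3\}\setminus\{i\}$ for at most two values of $i$.

If one-way functions do not exist, the sampling can be done efficiently to within statistical distance $1/10$ for infinitely many $\lambda$ [IL89]. ∎

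## 4 Building publicly traceable codes

### 4.1 Feasible words leak keys

We first handle a small number $q$ of keys, at a cost exponential in $q$.

Fix $b\in\mathbb N$ and $\gamma>0$, and let $I=[q]\times[b]$. Take the code of Fact 2.1 with $\beta=\gamma2^{-qb-1}$, whose messages have one $\kappa$-bit component for each element of $I$. Its length is $m=\mathrm{poly}(\kappa,2^{qb},1/\gamma)$. Let $E_{a,r}(s)$ encode the message that has $s$ in component $(a,r)$ and zeros elsewhere.

Given *offsets* $\Delta=(\Delta_{a,r})_{(a,r)\in I}$ in $\{0,1\}^m$, define the $m$-bit word $W_a^\Delta(s)$ by

$$W^\Delta_a(s)[i]=\bigwedge_{r=1}^b\bigl(E_{a,r}(s)[i]\oplus\Delta_{a,r}[i]\bigr).$$

The offsets and the conjunction serve only to make the final code sparse. On a first reading one may take $b=1$ and $\Delta=0$.

**Lemma 4.1** (A feasible word leaks a key). There is a $\mathrm{poly}(m)$-time algorithm $\mathsf{Leak}(\Delta,y)$ that outputs a list of $\kappa$-bit strings and has the following property for all $\Delta$ and all $s_1,\dots,s_q$. Suppose that $y\in\{0,1,\bot\}^m$ has at least $\gamma m$ unerased entries, and that each of them satisfies $y[i]=W^\Delta_a(s_a)[i]$ for some $a$. Then the list contains one of $s_1,\dots,s_q$.

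*Proof.* Let $J$ be the set of unerased positions, and put $v_{a,r}=E_{a,r}(s_a)\oplus\Delta_{a,r}$. A conjunction of bits always equals one of those bits. So for each $i\in J$ there is $(a,r)$ with $v_{a,r}[i]=y[i]$. Writing $\bar y[i]=1\oplus y[i]$, we obtain

$$\prod_{(a,r)\in I}\Bigl(1+(-1)^{\bar y[i]\oplus v_{a,r}[i]}\Bigr)=0\qquad(i\in J).$$

Expand the product over subsets $U\subseteq I$ and sum over $i\in J$. The empty set contributes $|J|\ge\gamma m$. Hence some nonempty $U$ contributes at most $-\gamma2^{-qb}m$. Define

$$g_U=\bigoplus_{(a,r)\in U}E_{a,r}(s_a),\qquad w_U[i]=1\oplus\bigoplus_{(a,r)\in U}\bigl(\bar y[i]\oplus\Delta_{a,r}[i]\bigr)\quad(i\in J).$$

The bound on the contribution of $U$ says that

$$\sum_{i\in J}(-1)^{w_U[i]\oplus g_U[i]}\ge\gamma2^{-qb}m.$$

Extend $w_U$ outside $J$ either by all zeros or by all ones. The two extensions add opposite amounts to this sum. One of them is therefore within relative distance $1/2-\beta$ of $g_U$. By linearity, $g_U$ encodes the message that has $s_a$ in every component $(a,r)\in U$ and zeros elsewhere.

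The word $w_U$ depends only on $U$, $\Delta$ and $y$. So $\mathsf{Leak}$ can list-decode both extensions for every nonempty $U$ and output all components of all messages found. ∎

### 4.2 Constructing the inner code

Fix constants $0\le\delta<1$ and $0<\eta<1$, let $\kappa$ be large, and set

$$\rho=1-\delta,\qquad t=\lfloor\sqrt{\log\kappa}\rfloor,\qquad\alpha=\min\Bigl\{\frac\rho2,\frac1{5t}\Bigr\}.$$

We use Lemma 4.1 with $q=4t$, $b=\lceil\log(24t/\eta)\rceil$ and $\gamma=\alpha/2$, and Fact 2.2 with this $\alpha$. Since $qb=O(t\log t)=O(\log\kappa)$, we have $Dm=\kappa^{O(1)}$.

Let $d$ be the least integer with $t^d\ge12c^2/\rho$. The inner code has $N=t^d$ users, placed at the leaves of a complete $t$-ary tree. A *group of height $h$* is the set of leaves below a vertex of height $h$.

For $0\le h\le d$, each user $u$ has a word $x_u^h$ of length $M_h=(Dm)^h$. The codeword of $u$ is $x_u^d$. Let $\Gamma_h$ be the graph of Fact 2.2 on $[M_h]$, with parallel edges regarded as distinct. A word of length $M_{h+1}$ is divided into *segments* of length $m$, one for each edge of $\Gamma_h$.

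A *cell of level $h$* is a triple $z=(e,G,p)$. Here $e=(j,j')$ is an edge of $\Gamma_h$, $G$ is a group of height $h$, and $p\in\{0,1\}^2$. The *members* of $z$ are the users $u\in G$ with $(x_u^h[j],x_u^h[j'])=p$. For each edge, every user belongs to exactly one cell.

For an edge $e$ and a group $H$ of height $h+1$, there are $4t$ cells $(e,G,p)$ with $G$ a child of $H$. We number them $a(z)=1,\dots,4t$ in a fixed way.

> **Inner.Gen**
>
> 1. For every cell $z$ of level $0,\dots,d-1$, sample an independent key $s_z\in\{0,1\}^\kappa$. For every edge $e$ of these levels, sample independent uniform offsets $\Delta^e$.
> 2. Set $x_u^0=0$ for all $u$.
> 3. For $h=0,\dots,d-1$, each user $u$ and each edge $e$ of $\Gamma_h$, let $z$ be the cell of $u$ at $e$. Set segment $e$ of $x_u^{h+1}$ to $W^{\Delta^e}_{a(z)}(s_z)$.
> 4. Publish all offsets and all values $f(s_z)$.

Cells with no members also receive keys. The public values do not say which users belong to which cells.

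> **Inner.Trace$(y)$**
>
> Let $H$ be the set of all users, and let $y^d=y$. For $h=d-1,\dots,0$:
>
> 1. For each edge $e$ of $\Gamma_h$, run $\mathsf{Leak}$ with offsets $\Delta^e$ on segment $e$ of $y^{h+1}$. A cell $z=(e,G,p)$, with $G$ a child of $H$, is *opened* if the list contains some $s$ with $f(s)=f(s_z)$.
> 2. If no cell of this level is opened, return $\bot$. Otherwise let $G$ be a child of $H$ with an opened cell at the largest number of edges.
> 3. Start from $y^h=\bot^{M_h}$. For each opened cell $((j,j'),G,(p_1,p_2))$, set $y^h[j]=p_1$ and $y^h[j']=p_2$, overwriting earlier values.
> 4. Set $H=G$.
>
> Return the single user in $H$.

### 4.3 Security of the inner code

Let $C$ be any set of inner users. A run of Inner.Trace is *clean* if every cell that it opens has a member in $C$.

**Lemma 4.2** (Clean runs trace). A clean run returns $\bot$ or a member of $C$. If moreover $y$ is feasible for $C$ and has at least $\alpha M_d$ unerased entries, then it returns a member of $C$.

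*Proof.* The tracer returns $u$ only after opening a cell $(e,\{u\},p)$ of level 0. The only possible member of that cell is $u$. This proves the first statement.

For the second, call a state $(H,y^h)$ *good* if

- $y^h$ has at least $\alpha M_h$ unerased entries, and
- each unerased entry $y^h[j]$ equals $x_u^h[j]$ for some $u\in C\cap H$.

The initial state is good. We show that a good state $(H,y^{h+1})$ leads to a good state $(G,y^h)$.

At least an $\alpha/2$ fraction of the segments of $y^{h+1}$ have at least $\alpha m/2$ unerased entries. Otherwise the overall unerased fraction would be less than $\alpha/2+\alpha/2$. Consider such a segment $e$. For every user in $H$, segment $e$ equals $W^{\Delta^e}_{a(z)}(s_z)$ for one of the $4t$ cells $z$ at $e$ below $H$. Lemma 4.1 applies to these $4t$ keys, so one of these cells is opened.

Thus the tracer does not stop, and the chosen child $G$ has an opened cell at an $\alpha/(2t)$ fraction of the edges or more. Both ends of each such edge are unerased in $y^h$. Since $\alpha/(2t)>2\alpha^2$, Fact 2.2 shows that more than $\alpha M_h$ entries of $y^h$ are unerased.

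Finally, each unerased entry $y^h[j]$ was written by an opened cell $(e,G,p)$. The run is clean, so this cell has a member $u\in C\cap G$. By the definition of membership, $y^h[j]=x_u^h[j]$. ∎

**Lemma 4.3** (Runs are clean). Let a circuit of size $S$ receive the public values, adaptively request the codewords of any set $C$, and output $y$. The run of Inner.Trace$(y)$ is clean except with probability

$$\mathrm{poly}(M_d)\cdot\mathrm{Inv}_f\bigl(\kappa,S+\mathrm{poly}(M_d)\bigr).$$

*Proof.* Since $N\le M_d$, the number $Z$ of cells and the running times of both algorithms are $\mathrm{poly}(M_d)$.

Given a challenge $f(s^*)$, the inverter picks a uniform cell $z^*$ and publishes the challenge as $f(s_{z^*})$. It samples all other keys and all offsets itself.

When user $u$ is requested, the inverter computes $x_u^0,x_u^1,\dots$ in order. The word $x_u^h$ determines the level-$h$ cells of $u$. The word $x_u^{h+1}$ then depends only on the keys of those cells and on the offsets. So the inverter needs $s^*$ only if $u$ is a member of $z^*$, and in that case it aborts. At the end it runs Inner.Trace, which uses only public values. If $z^*$ is opened, the inverter has found a preimage.

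Couple this with the real experiment in which $s_{z^*}=s^*$. The real experiment is independent of the choice of $z^*$, and the two agree until an abort. Suppose the real run opens a cell with no member in $C$. With probability $1/Z$, the first such cell is $z^*$. Then there is no abort, and the inverter succeeds. ∎

### 4.4 The full code

We now reduce $n$ users to $N$ by the random outer code of [CFN94]. Let

$$R=\lceil2c^2(2\log n+\kappa)/\rho\rceil.$$

$\mathsf{FP.Gen}$ samples $R$ independent inner codes and uniform strings $o_1,\dots,o_n\in[N]^R$. The $r$th part of $X_u$ is the codeword of inner user $o_u[r]$ in the $r$th inner code. The key $\mathsf{tk}$ consists of the strings $o_u$ and all public values of the inner codes.

$\mathsf{FP.Trace}$ runs Inner.Trace on each part and obtains $\hat o\in([N]\cup\{\bot\})^R$. It accuses every $u$ for which $o_u$ agrees with $\hat o$ in at least $\rho R/(2c)$ positions.

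**Theorem 4.4** (Public tracing from one-way functions). Fix constants $0\le\delta<1$ and $0<\eta<1$. For all large $\kappa$ and all $n\ge c\ge2$, the code above has length

$$L\le\kappa^{O(1+\log c/\log\log\kappa)}\log n,$$

and its algorithms run in time $n\cdot\mathrm{poly}(L)$. It is $\eta$-sparse except with probability $2^{-\kappa}$. In Definition 3.1, every adversary of size $S$ satisfies

$$\Pr[\mathrm{FAIL}]\le2^{-\kappa}+\mathrm{poly}(L)\cdot\mathrm{Inv}_f\bigl(\kappa,S+n\cdot\mathrm{poly}(L)\bigr).$$

*Proof.* **Length and time.** We have $L=R(Dm)^d$, with $Dm=\kappa^{O(1)}$ and $d=O(1+\log c/\log\log\kappa)$. The factor $c^2$ in $R$ is at most $t^d\le\kappa^d$. Each inner code takes time $\mathrm{poly}(M_d)$, and the outer code takes time $n\cdot\mathrm{poly}(L)$.

**Sparsity.** At level $d-1$, each edge has just $4t$ cells. Fix all keys. Over the offsets, each bit $W_a^\Delta(s)[i]$ is 1 with probability $2^{-b}$. At a given position, some cell therefore has a 1 with probability at most $4t2^{-b}\le\eta/6$. These events are independent across the $L$ positions. By Fact 2.3, sparsity fails with probability at most $2^{-\eta L}$. This is at most $2^{-\kappa}$, because $L\ge\kappa^2$.

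**Two bad events.** Let $\theta=\rho R/(2c^2)$. Two strings $o_u,o_v$ agree in $R/N\le\theta/6$ positions in expectation. By Fact 2.3, all pairs agree in fewer than $\theta$ positions, except with probability $n^22^{-\theta}\le2^{-\kappa}$.

In the $r$th inner code, the adversary sees only the codewords of $C_r=\{o_u[r]:u\in C\}$. Apply Lemma 4.3 to each copy, simulating the others. All $R$ runs are clean, except with probability bounded by the second term in the theorem. Assume from now on that neither bad event occurs.

**No false accusation.** By Lemma 4.2, $\hat o[r]\in C_r\cup\{\bot\}$ for every $r$. An innocent user's string agrees with $\hat o$ only where it agrees with some colluder's string. There are fewer than $c\theta=\rho R/(2c)$ such positions.

**Some accusation.** Suppose $y\in F_\delta(X_C)$. At least $\rho R/2$ parts of $y$ have an unerased fraction of at least $\rho/2\ge\alpha$. For each of them, Lemma 4.2 gives $\hat o[r]\in C_r$. Some colluder therefore agrees with $\hat o$ in at least $\rho R/(2c)$ positions. ∎

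### 4.5 How long is the code?

**Corollary 4.5.** Let $n\le\mathrm{poly}(\lambda)$, and let $\delta<1$ and $\eta>0$ be constants. There are publicly traceable codes, $\eta$-sparse except with negligible probability, with the following parameters.

1. If one-way functions exist and $c\le(\log\lambda)^{O(1)}$, then $L=\mathrm{poly}(\lambda)$.
2. If subexponentially one-way functions exist, then for every $2\le c\le n$,
$$L\le(\log\lambda)^{O(1)}\cdot c^{O(\log\log\lambda/\log\log\log\lambda)}.$$
Security holds against all adversaries of size $\mathrm{poly}(\lambda,L)$. In particular, $L=\mathrm{poly}(\lambda)$ for $c\le\lambda^{O(1/\log\log\lambda)}$.

*Proof.* For the first item, take $\kappa=\lambda$. For the second, take $\kappa=\lceil(\log\lambda)^{2/\zeta}\rceil$. Then $2^{\kappa^\zeta}\ge2^{\log^2\lambda}$, while $\mathrm{poly}(\lambda,L)=2^{o(\log^2\lambda)}$. ∎

Each level of the tree spends a $\kappa$-bit key to certify two bits of the next word. This is why the length is not polynomial in $c$. We do not know whether one-way functions can give length $\mathrm{poly}(c,\lambda)$.

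## 5 Watermarks that survive splicing

### 5.1 Definitions

We recall the block framework of [CHS24]. The model is *prefix-specifiable*: the prompt $Q\|T$ yields the continuation of the response to $Q$ after the prefix $T$. A termination token can occur only at the end of a text.

An efficient predicate says which nonempty strings are *blocks* for a given prompt. A block is *minimal* if no proper prefix of it is a block. Any partial response to $Q$ parses uniquely as $P\|\sigma$, where $P$ is a sequence of minimal blocks and no prefix of $\sigma$ is a block for $Q\|P$. We call $(Q,P)$ the *context*. An efficient relation says when one string approximates another. A text *approximates* a block if one of its substrings does.

We use a zero-bit scheme $\mathcal W'=(\mathsf{KeyGen}',\mathsf{Wat}',\mathsf{Detect}')$ with a marking key $\mathsf{sk}$ and a public detection key $\mathsf{vk}$. We cut each output of $\mathsf{Wat}'$ after its first block. An output is then either a minimal block or a terminated string with no block as a prefix. We require three properties against efficient adversaries.

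- **Undetectability.** Without $\mathsf{vk}$, the oracle $\mathsf{Wat}'_{\mathsf{sk}}$ is indistinguishable from the model cut in the same way.
- **Unforgeability.** Given only $\mathsf{vk}$, one cannot find a text that $\mathsf{Detect}'_{\mathsf{vk}}$ accepts.
- **Adaptive robustness.** Given $\mathsf{vk}$ and the oracle, one cannot find a rejected text that approximates a block returned by the oracle.

Appendix A builds such a scheme from one-way functions, for verbatim blocks and high-entropy models with a bounded context window.

A multi-user scheme has a public key $\mathsf{pk}$, a public algorithm $\mathsf{Trace}_{\mathsf{pk}}$, and a secretly keyed deterministic function $\mathsf{Wat}(u,Q,T)$. This function returns the token that follows $T$ in user $u$'s response to $Q$.

A minimal block $\beta$ for $Q\|P$ is *spliced* by $C$ in context $(Q,P)$ if the following holds for every $i$. Whenever the tokens $\mathsf{Wat}(u,Q,P\|\beta_{<i})$, for $u\in C$, are all equal, $\beta[i]$ is that token. Wherever their accounts disagree, the colluders may write anything.

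**Definition 5.1** (Public tracing against splicing). A scheme is *$(\varepsilon,k^*)$-robust* against $c$ colluders if, for every $C$ with $|C|\le c$ and every efficient $\mathcal A$, the following event FAIL has negligible probability:

- $\mathsf{Trace}_{\mathsf{pk}}(\hat T)\not\subseteq C$, OR
- $C\ne\emptyset$, $k\ge\max\{k^*,\varepsilon B\}$, each $\beta_i$ is spliced in context $\pi_i$ and approximated by $\hat T$, and $\mathsf{Trace}_{\mathsf{pk}}(\hat T)=\emptyset$.

In the experiment, $\mathcal A$ receives $\mathsf{pk}$ and queries $\mathsf{Wat}(u,\cdot,\cdot)$ for $u\in C$. It outputs $\hat T$, distinct contexts $\pi_1,\dots,\pi_k$, and blocks $\beta_1,\dots,\beta_k$. The number of distinct contexts in its queries and its output is $B$.

The blocks may come from unrelated, adaptively chosen prompts and may appear in any order. A condition of the form $k=\Omega(B)$ also appears in the results of [CHS24] for schemes that are not undetectable.

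The next claim is a variant of the removal attack of [CGZ24]. It shows why independent keys for different users do not suffice.

**Claim 5.2** (Independent accounts need exponentially long text). Let the model output uniform bits, let blocks have $\ell$ bits, and let every block approximate itself. Suppose that, on any fixed query, the answers of $c$ accounts are indistinguishable from independent uniform bits. If the scheme is $(\varepsilon,k^*)$-robust with $\varepsilon\le1$ and $k^*\ell\le\mathrm{poly}(\lambda)$, then $k^*\ell\ge2^{c-2}$ for all large $\lambda$.

*Proof.* Fix $k^*$ contexts, and take every $\beta_i$ and $\hat T$ to be $0^\ell$. The accounts disagree at all $k^*\ell$ positions, except with probability $k^*\ell2^{1-c}+\mathsf{negl}(\lambda)$. In that case every $\beta_i$ is spliced, and $B=k^*$. If $k^*\ell<2^{c-2}$, the text $\hat T$ must therefore lead to an accusation with probability at least $1/2-\mathsf{negl}(\lambda)$. But the empty coalition can output the same text. ∎

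### 5.2 Constructing the watermark

We modify the embedding of [CHS24] so that all accounts use the same randomness.

> **KeyGen.** Sample $(X,\mathsf{tk})$, a pseudorandom function $F$, and pairs $(\mathsf{sk}_{j,a},\mathsf{vk}_{j,a})$ for $j\in[L]$ and $a\in\{0,1\}$. The public key is $\mathsf{tk}$ together with all $\mathsf{vk}_{j,a}$.
>
> **Wat$(u,Q,T)$.** Parse $T=P\|\sigma$. Derive $j\in[L]$ from $F(0,Q,P)$, and let $a=X_u[j]$. Compute $Y=\mathsf{Wat}'_{\mathsf{sk}_{j,a}}(Q\|P)$ with coins $F(1,Q,P,a)$. If $\sigma$ is a proper prefix of $Y$, return the next token of $Y$. Otherwise return the model's next token, sampled with coins $F(2,Q,T)$.
>
> **Trace$(\hat T)$.** For each $j$, let $y[j]$ be the least $a$ such that $\mathsf{Detect}'_{\mathsf{vk}_{j,a}}$ accepts $\hat T$, or $\bot$ if there is none. Return $\mathsf{FP.Trace}(y,\mathsf{tk})$.

**Claim 5.3** (The scheme is distortion-free). Let $L\le\mathrm{poly}(\lambda)$. For fixed $u$ and $Q$, any polynomial-length prefix of the response is indistinguishable from that of the unmarked model, to an efficient observer without the keys.

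*Proof.* Replace $F$ by a random function. The contexts within one response are distinct, so each block comes from a fresh call to $\mathsf{Wat}'$. By undetectability, we may replace these calls by the model, one key at a time. The end of a block is determined by the tokens generated so far. So prefix-specifiability shows that the pieces join into a sample from the model. ∎

### 5.3 Robustness against splicing

**Theorem 5.4** (The scheme is publicly traceable). Fix a constant $0<\varepsilon\le1$. Let $\mathcal W'$ have the three properties of Section 5.1. Use a code from Corollary 4.5 with $L\le\mathrm{poly}(\lambda)$, $\delta=1-\varepsilon/12$ and $\eta=\varepsilon/12$. Then the scheme is $(\varepsilon,L+\lambda)$-robust against $c$ colluders.

*Proof.* Let the experiment finish by making the calls to $\mathsf{Wat}$ that check whether each $\beta_i$ is spliced. The event FAIL is efficiently checkable, so we may replace $F$ by a random function. Each new context now receives an independent uniform index $j$. Each string $Y$ is the stored answer to one call to $\mathsf{Wat}'$.

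**Only the colluders' bits appear.** If no colluder has bit $a$ at position $j$, then $\mathsf{sk}_{j,a}$ is never used. Apply unforgeability and a union bound over the $2L$ keys. Except with negligible probability, every unerased $y[j]$ equals $X_u[j]$ for some $u\in C$.

**The contexts cover many positions.** Fix an integer $k$ and a set $J\subseteq[L]$ of size at most $\varepsilon L/6$. Among the first $\lfloor k/\varepsilon\rfloor$ contexts, the expected number with index in $J$ is at most $k/6$. By Fact 2.3, this number reaches $k$ with probability at most $2^{-k}$. Summing over all $J$ and all $k\ge L+\lambda$ gives at most $2^{1-\lambda}$.

Outside this event, if $k\ge\max\{L+\lambda,\varepsilon B\}$, then $\pi_1,\dots,\pi_k$ have more than $\varepsilon L/6$ distinct indices. By sparsity, more than $\varepsilon L/12$ of these are positions where every codeword is zero.

**Splicing preserves the blocks at those positions.** Let $C\neq\emptyset$, let $\pi_i$ have such an index $j$, and let $\beta_i$ be spliced. All accounts use the same string $Y$ in this context. We show by induction that every prefix of $\beta_i$ is a prefix of $Y$.

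Let $\sigma$ be a proper prefix of $\beta_i$ that is also a prefix of $Y$. It is neither a block nor terminated, so $\sigma\ne Y$. All accounts therefore return the next token of $Y$, and $\beta_i$ must continue with that token. This completes the induction. No proper prefix of $Y$ is a block, so $\beta_i=Y$.

Thus $\beta_i$ is a block returned by $\mathsf{Wat}'_{\mathsf{sk}_{j,0}}$. If $\hat T$ approximates it, adaptive robustness gives $y[j]\ne\bot$, except with negligible probability. The reduction guesses $j$ and simulates all other keys.

**Tracing.** Whenever the blocks satisfy the conditions of Definition 5.1, we have shown that $y\in F_\delta(X_C)$, except with negligible probability. The whole experiment, including the computation of $y$, can be run from $\mathsf{tk}$ and $X_C$. Up to a negligible error, FAIL here therefore implies FAIL in Definition 3.1. ∎

## 6 Traitor tracing with short ciphertexts

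In traitor tracing, each user holds a personal decryption key for a common public key. Colluders build a stateless decoder $\mathcal D$, and the tracer queries it.

We call a scheme *publicly $\varepsilon$-traceable* if the tracer uses only the public key and two conditions hold against efficient colluders, except with negligible probability. First, no innocent user is accused. Second, someone is accused whenever $\mathcal D$ decrypts a uniform $\lambda$-bit message with probability at least $\varepsilon$.

**Corollary 6.1.** Assume subexponentially secure public-key encryption, and hence subexponentially one-way functions. Fix a constant $0<\varepsilon\le1$, and let $2\le c\le n\le\mathrm{poly}(\lambda)$. There is a publicly $\varepsilon$-traceable scheme for $n$ users and $c$ colluders whose ciphertexts consist of two encryptions and $O(\log^2\lambda)$ further bits. Key sizes, setup time and tracing time are $\mathrm{poly}(\lambda,L)$, with $L$ as in Corollary 4.5(2).

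*Proof.* We use the scheme of Boneh and Naor [BN08] with our code for $\delta=1-\varepsilon/2$. Publish $\mathsf{tk}$ and encryption keys $\mathsf{ek}_{j,a}$ for $j\in[L]$ and $a\in\{0,1\}$. User $u$ receives $X_u$ and the decryption key for each $\mathsf{ek}_{j,X_u[j]}$. To encrypt $\mu$, choose a uniform $j$ and send it with encryptions of $\mu$ under $\mathsf{ek}_{j,0}$ and $\mathsf{ek}_{j,1}$.

Let $p_j$ be the probability that $\mathcal D$ returns $\mu$ at index $j$. Let $p_j'$ be the same probability when the second component encrypts zeros instead. The tracer estimates both by sampling, each to within $\varepsilon/32$ except with probability $2^{-\lambda}$. It sets $y[j]=\bot$ if the estimate of $p_j$ is below $\varepsilon/4$. Otherwise it sets $y[j]=0$ if the estimate of $p_j'$ is at least $\varepsilon/8$, and $y[j]=1$ if not. It returns $\mathsf{FP.Trace}(y,\mathsf{tk})$.

Suppose the colluders lack the decryption key for $\mathsf{ek}_{j,a}$. Then replacing that plaintext by zeros changes the probability that $\mathcal D$ returns $\mu$ by at most $\varepsilon/32$, except with probability $\mathsf{negl}(\lambda)/L$ over the keys and $\mathcal D$. Otherwise a reduction could estimate the difference on its own ciphertexts and then use $\mathcal D$ to break the encryption.

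This has two consequences at an unerased position $j$.

- If all colluders have bit 0, the estimate of $p'_j$ is at least $\varepsilon/4-3\varepsilon/32>\varepsilon/8$. So $y[j]=0$.
- If all colluders have bit 1, then $p_j'\le\varepsilon/32+2^{-\lambda}$. So $y[j]=1$.

If $\mathcal D$ succeeds with probability at least $\varepsilon$, then $p_j\ge\varepsilon/2$ for at least $\varepsilon L/2$ indices, and these are unerased. Hence $y\in F_\delta(X_C)$. In every case, $y$ is computable from $\mathsf{tk}$ and $X_C$ in time $\mathrm{poly}(\lambda,L)$. Both conditions now follow from Corollary 4.5(2). ∎

## Appendix A: Instantiating the zero-bit scheme

We use the rejection sampler of [HLvA02, FGJ+23] under the min-entropy assumption of [FGJ+23]. Bounded independence, as in [TV00], handles prompts that depend on the public key.

**Lemma A.1.** Assume that one-way functions exist. Suppose the model has a polynomial-size token set and runs until it is cut off. Suppose also that its next token depends only on the last $\mathrm{poly}(\lambda)$ tokens, and that its next $\ell=\mathrm{poly}(\lambda)$ tokens always have min-entropy at least $\lambda$. Then there is a scheme with the three properties of Section 5.1, in which blocks have $\lambda\ell$ tokens and approximation is equality.

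*Proof.* Call a string of $\ell$ tokens a *chunk*. Over all prompts, the next chunk has at most $2^w$ possible distributions, for some $w=\mathrm{poly}(\lambda)$. Let $r=w+\lambda$. Let $\phi$ be the XOR of a $2r$-wise independent function and a pseudorandom function, both from chunks to bits.

The marking key is $\phi$ together with a uniform $s\in\{0,1\}^\lambda$, and $\mathsf{vk}=(\phi,f(s))$. For $i=1,\dots,\lambda$, the marker samples candidates for the next chunk until one has $\phi$-value $s[i]$. If $\lambda$ attempts fail, it keeps the last. The detector evaluates $\phi$ on the chunks of every window of $\lambda\ell$ tokens. It accepts if some window spells a preimage of $f(s)$.

*Unforgeability.* An accepted text yields a preimage of $f(s)$, and $\phi$ is independent of $s$.

*Undetectability.* Replace the pseudorandom function by a random one. By the min-entropy bound, all sampled candidates are distinct except with negligible probability. We may therefore replace their $\phi$-values by fresh coins. Each chunk that is kept then has the model's distribution.

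*Adaptive robustness.* For a chunk distribution $p$, let $\xi_p=\sum_zp(z)(-1)^{\phi(z)}$. By $2r$-wise independence and Khintchine's inequality,

$$\mathbb E[\xi_p^{2r}]\le\Bigl(2r\sum_zp(z)^2\Bigr)^r\le(2r2^{-\lambda})^r.$$

For large $\lambda$, this gives $\Pr[|\xi_p|>1/2]\le(8r2^{-\lambda})^r\le2^{-r}$. So, except with probability $2^{-\lambda}$, we have $|\xi_p|\le1/2$ for all $2^w$ distributions at once. Every attempt then succeeds with probability at least $1/4$, however the prompt was chosen. Except with negligible probability, every block returned by the oracle spells $s$, and any text containing such a block is accepted. ∎
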